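\documentclass[10pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}

\title{The Sharp Evaluation Complexity of High-Order Boundary Methods under Weak-Curvature Nondegeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhu, Chen and Zhou proved that their boundary method of order $p\ge3$ finds an $\eps$-stationary point in $O(\eps^{-(p+1)/p})$ evaluations. They assume, among other conditions, that the cubic term is nondegenerate where the gradient and the least Hessian eigenvalue are both small. We show that the optimal complexity under these conditions is $\Theta(\eps^{-(p+1)^2/(2p^2)})$. For $p=3$ the exponent drops from $4/3$ to $8/9$. More generally, if nondegeneracy is assumed for gradients up to $\eps^a$ and least eigenvalues up to $\eps^b$ in modulus, the optimal exponent is $(p+1)\min\{1/p,\max\{a/p,\,b/(p-1)\}\}$. One boundary method attains all these bounds. It solves its subproblems only locally, uses no problem constants, and needs no local-refinement assumption. Without nondegeneracy it still attains $O(\eps^{-(p+1)/p})$. The matching lower bounds hold for all randomized algorithms.
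\end{abstract}

\section{Introduction}

Let $f:\R^n\to\R$ be bounded below and have a Lipschitz continuous $p$th derivative. Adaptive regularization (AR$p$) of the Taylor model
\[
T_p(x,s):=f(x)+\sum_{j=1}^p\frac1{j!}\nabla^jf(x)[s]^j
\]
reaches $\|\nabla f\|\le\eps$ within $O(\eps^{-(p+1)/p})$ evaluations~\cite{BGMST}. No method has a better dimension-free bound on this class~\cite{CDHS}.

For $p\ge3$, Zhu, Chen and Zhou~\cite[Theorem~4.6]{ZCZ} obtained the same order with their Adaptive Homogeneous Tensor Method (Ada--HTM), whose main steps lie on a sphere. Their theorem has four further hypotheses: bounded derivatives, a small $\eps$, a successful local refinement, and \emph{weak-curvature nondegeneracy}. The last one asks that the third derivative along a least-curvature direction be bounded away from zero in the region
\begin{equation}\label{eq:band}
\eps\le\|\nabla f(x)\|\le\eps^a,\qquad |\lambda_{\min}(\nabla^2f(x))|<\eps^b,
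\end{equation}
where $a=\frac{p+1}{2p}$ and $b=\frac a2$. The lower bound of~\cite{CDHS} concerns the unrestricted class, so it leaves the optimal rate under these hypotheses open.

This paper determines that rate for every $0<a\le1$ and $b>0$. It is $\Theta(\eps^{-E_p(a,b)})$, where
\begin{equation}\label{eq:E}
E_p(a,b):=\min\left\{\frac{p+1}{p},\ \max\left\{\frac{p+1}{p}\,a,\ \frac{p+1}{p-1}\,b\right\}\right\}.
\end{equation}
For the values of $a$ and $b$ in~\cite{ZCZ}, this equals $(p+1)^2/(2p^2)$. The exponents $4/3$, $5/4$, $6/5$ for $p=3,4,5$ become $8/9$, $25/32$, $18/25$.

Our results are the following.
\begin{itemize}
\item \emph{A smaller exponent under fewer hypotheses.} A modification of Ada--HTM attains $O(\eps^{-E_p(a,b)})$ without knowing $a$, $b$ or any constant of $f$ (Theorem~\ref{thm:main}). The smallness and local-refinement assumptions are removed. Derivative bounds are needed only for orders $4,\dots,p$, and hence not at all for $p=3$.
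\item \emph{An unconditional bound.} The same method attains $O(\eps^{-(p+1)/p})$ under smoothness and boundedness below alone.
\item \emph{Optimality.} No randomized algorithm improves on~\eqref{eq:E}, even for functions on which the region~\eqref{eq:band} is empty (Theorem~\ref{thm:lower}).
\end{itemize}

\paragraph{Related work: complexity under nondegeneracy.}
The closest hypothesis is the strict third-order saddle property of Anandkumar and Ge~\cite{AG}. For a gradient threshold $\alpha$ and a curvature threshold $\beta$, they reach a strongly convex neighborhood in $\mathrm{poly}(n)(\alpha^{-3/2}+\beta^{-3})$ iterations when the other constants are fixed. Zhu, Han and Jiang~\cite{ZHJ} add third-order escape steps to AR$p$, whose second-order complexity is given in~\cite{CGT}. Goyens and Royer~\cite{GR} analyze second-order trust-region methods on strict saddle functions, with a doubly logarithmic dependence on $\eps$.

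These works suggest running AR$p$ with escape steps and then switching to Newton's method. The usual Newton estimate needs a gradient of order $\beta^2$, which leads to the exponent $\frac{p+1}{p}\min\{1,\max\{a,2b\}\}$. With tuned constants that route would match~\eqref{eq:E} for $b\le a/2$, including the case of~\cite{ZCZ}, although we have not seen this recorded. It is strictly worse for $a<1$ and $a/2<b<(p-1)/p$. Our local phase instead follows a descent path of the Taylor model and needs positive curvature only along that path. Local convergence of tensor methods under convexity assumptions is studied in~\cite{DN,WLHC}.

Several of our tools are borrowed. Sphere candidates, safeguarding and the eigenvector step come from~\cite{ZCZ}. Quadratic shifts are used with quadratic trust-region models in~\cite{CRRW} and with cubic models in~\cite{CZCZ}. Running a first-order method on a Taylor model inside a ball gives $O(\eps^{-(p+1)/p})$ evaluations in~\cite[Section~5.2]{HMT}, with a known Lipschitz constant. Our lower bound adapts the chain and hidden-well constructions of~\cite{CDHS}; chains with negative curvature appear in~\cite{ACDFSS}. The new task there is to end the chains without creating any point in~\eqref{eq:band}.

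\paragraph{Organization of the Paper}
Section~\ref{sec:method} states the method and Section~\ref{sec:inner} computes its steps. The upper and lower bounds are proved in Sections~\ref{sec:analysis} and~\ref{sec:lower}.

\paragraph{Preliminaries}
The order $p\ge3$ is fixed. Vectors carry the Euclidean norm and tensors the induced operator norm. An \emph{evaluation} returns $f,\nabla f,\dots,\nabla^pf$ at one point. We write
\[
m_x(s):=T_p(x,s)-f(x),\qquad \lambda(x):=\lambda_{\min}(\nabla^2f(x)).
\]
The vector $v(x)$ is a unit eigenvector for $\lambda(x)$, selected by a fixed rule from the derivatives at $x$. Finally, $\log^+:=\max\{0,\log_2\}$.

\section{Shifted Boundary Framework for High-Order Optimization}
\label{sec:method}

The method keeps a radius $\Delta$ and an estimate $\sigma$ of the Lipschitz constant. They define a curvature level $\mu=\sigma\Delta^{p-1}$, a gradient level $\mu\Delta$, and a target decrease $\mu\Delta^2$. Two kinds of step are computed from a polynomial $m$ with $m(0)=0$.

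\begin{definition}[Search step]\label{def:search}
A \emph{search step} is a vector $s$ with $\|s\|\le\Delta$ and $m(s)\le-\frac\mu2\|s\|^2$ such that either $\|s\|=\Delta$, or
\[
\|\nabla m(s)\|\le2\mu\Delta\quad\text{and}\quad\nabla^2m(s)\succeq-2\mu I.
\]
\end{definition}

\begin{definition}[Refinement step]\label{def:refine}
Let $\gamma:=\|\nabla m(0)\|$. A \emph{refinement step} is a vector $s$ with
\[
\|s\|\le\frac{\gamma}{6\mu},\qquad m(s)\le-\mu\|s\|^2,\qquad\|\nabla m(s)\|\le\gamma,\qquad\nabla^2m(s)\succeq6\mu I,
\]
such that either $\|\nabla m(s)\|\le\eps/2$ or $\lambda_{\min}(\nabla^2m(s))\le12\mu$.
\end{definition}

\subsection{Shifted Homogeneous Tensor Method}

A step $s$ from a point $x$ passes the \emph{accuracy test} if
\begin{equation}\label{eq:test}
\begin{aligned}
|f(x+s)-f(x)-m_x(s)|&\le\tfrac14\sigma\|s\|^{p+1},\\
\|\nabla f(x+s)-\nabla m_x(s)\|&\le\sigma\|s\|^p,\\
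\|\nabla^2f(x+s)-\nabla^2m_x(s)\|&\le\sigma\|s\|^{p-1}.
\end{aligned}
\end{equation}

\begin{algo}[S--HTM]\label{alg}
Choose $x_0$ and $\eps,\Delta_0,\sigma_0>0$, and evaluate $x_0$. Stop as soon as an evaluated point satisfies $\|\nabla f\|\le\eps$. For $k=0,1,\dots$, set
\[
\mu_k:=\sigma_k\Delta_k^{p-1},\qquad D_k:=\sigma_k\Delta_k^{p+1},
\]
and carry out the following with $(\sigma,\Delta,\mu)=(\sigma_k,\Delta_k,\mu_k)$.
\begin{enumerate}
\item \textbf{Boundary regime.} Compute a search step $s$ for $m_{x_k}$ and set $y:=x_k+s$. If $\|s\|=\Delta$, go to Step~4.
\item \textbf{Convex regime.} While $\lambda(y)>13\mu$, compute a refinement step $s$ for $m_y$ and set $y:=y+s$.
\item \textbf{Weak-curvature regime.} Let $\varphi(t):=m_y(tv(y))+\sigma|t|^{p+1}$. Choose $t\in\R$ with $\varphi(t)\le\frac12\min_\R\varphi$ and set $y:=y+tv(y)$.
\item \textbf{Update.} Set $x_{k+1}:=y$ and $\sigma_{k+1}:=\sigma_k$. Let $e_k$ be the number of evaluations made in this iteration. If
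\begin{equation}\label{eq:success}
f(x_k)-f(x_{k+1})\ge\tfrac14e_kD_k,
\end{equation}
the iteration is \emph{successful} and $\Delta_{k+1}:=\Delta_k$. Otherwise it is \emph{unsuccessful} and $\Delta_{k+1}:=\Delta_k/2$.
\end{enumerate}
Each new $y$ is evaluated at once, and the step that produced it is submitted to~\eqref{eq:test}. If the test fails, the iteration is \emph{rejected} and ends with $(x_{k+1},\Delta_{k+1},\sigma_{k+1}):=(x_k,\Delta_k,2\sigma_k)$.
\end{algo}

\paragraph{Comparison with Ada--HTM}
A candidate on the sphere, such as one produced by the alternating minimization solver of~\cite{ZCZ}, is a search step whenever its model decrease is at least $D_k/2$. Otherwise the local procedure of the next section supplies the step. This procedure replaces the one-direction safeguard of~\cite{ZCZ}. It costs more arithmetic, but no evaluations. The thresholds $\eps^a$ and $\eps^b$ do not appear in the algorithm.

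\section{Local Solution of the Model Subproblems}
\label{sec:inner}

Step~3 is a univariate problem. The other two steps need only gradients and least eigenpairs of the model. The constants $M$ and $h$ below can be obtained from its coefficients.

\begin{lemma}[Computing a search step]\label{lem:search}
For all $\Delta,\mu>0$, finitely many gradient and negative-curvature moves produce a search step.
\end{lemma}

\begin{proof}
Put $Q(s):=m(s)+\frac\mu2\|s\|^2$. Let $M\ge\mu$ bound both $\|\nabla^2Q\|$ and $\Delta\|\nabla^3Q\|$ on the ball $\|s\|\le\Delta$, and let $h:=\mu\Delta/M\le\Delta$. Start at $s=0$. At an interior point, proceed as follows.
\begin{itemize}
\item If $\|\nabla Q(s)\|>\mu\Delta$, take $d=-\nabla Q(s)/\|\nabla Q(s)\|$.
\item Otherwise, if $\lambda_{\min}(\nabla^2Q(s))<-\mu$, take a corresponding unit eigenvector $d$ with $\nabla Q(s)^\top d\le0$.
\item Otherwise return $s$.
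\end{itemize}
Move a distance $h$ along $d$, unless the move meets the sphere, in which case return the meeting point.

For a move of length $t\le h$, the change in $Q$ is at most $-\mu\Delta t+Mt^2/2$ in the first case and $-\mu t^2/2+Mt^3/(6\Delta)$ in the second. Both are at most $-\mu t^2/3$. Hence $Q\le0$ at all iterates, and there are at most $1+3\max_{\|s\|\le\Delta}|Q(s)|/(\mu h^2)$ moves. At an interior output, the identities $\nabla m=\nabla Q-\mu s$ and $\nabla^2m=\nabla^2Q-\mu I$ give the remaining conditions.
\end{proof}

\begin{lemma}[Computing a refinement step]\label{lem:refine}
Suppose that $\gamma=\|\nabla m(0)\|>\eps$ and $\nabla^2m(0)\succ12\mu I$. Then finitely many gradient moves produce a refinement step.
\end{lemma}

\begin{proof}
Choose $h>0$ such that $h\|\nabla^2m\|\le1$ and $h\gamma\|\nabla^3m\|\le6\mu$ on the ball $\|s\|\le\gamma/(3\mu)$. In particular $h\le1/(12\mu)$. Set
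\[
s_0=0,\qquad s_{i+1}=s_i-h\nabla m(s_i),\qquad\gamma_i:=\|\nabla m(s_i)\|,\qquad\ell_i:=h\gamma_i.
\]
Stop at the first index $i_*$ at which $\gamma_i\le\eps/2$ or $\lambda_{\min}(\nabla^2m(s_i))\le12\mu$.

We claim that $6\mu\sum_{j<i}\ell_j\le\gamma-\gamma_i$ for $i\le i_*$. Suppose this holds for some $i<i_*$. Then $\|s_i\|\le\gamma/(6\mu)$ and $\ell_i\le h\gamma\le\gamma/(12\mu)$, so the segment $[s_i,s_{i+1}]$ lies in the ball. On that segment $6\mu I\preceq\nabla^2m\preceq h^{-1}I$. With $\bar H$ the mean Hessian on the segment, $\nabla m(s_{i+1})=(I-h\bar H)\nabla m(s_i)$. Therefore
\begin{equation}\label{eq:path}
\gamma_{i+1}\le(1-6\mu h)\gamma_i=\gamma_i-6\mu\ell_i,\qquad m(s_{i+1})\le m(s_i)-\tfrac12\gamma_i\ell_i.
\end{equation}
This proves the claim and gives $i_*\le\lceil(6\mu h)^{-1}\ln(2\gamma/\eps)\rceil$. It also gives the required bounds on the norm of $s=s_{i_*}$ and on the gradient and Hessian there. Finally, \eqref{eq:path} implies $\gamma_i\ge6\mu\sum_{i\le j<i_*}\ell_j$. Hence
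\[
-m(s)\ge3\mu\sum_{i\le j<i_*}\ell_i\ell_j\ge\frac{3\mu}2\Big(\sum_{i<i_*}\ell_i\Big)^2\ge\mu\|s\|^2.\qedhere
\]
\end{proof}

\section{Convergence and Complexity Analysis}
\label{sec:analysis}

By~\eqref{eq:success}, each evaluation in a successful iteration is paid for by a decrease of $D_k/4$. The main task is therefore to bound $D_k$ from below. Table~\ref{tab} summarizes the three regimes.

\begin{table}[h]
\centering
\caption{Outcome of each regime when the accuracy tests are passed.}\label{tab}
\begin{tabular}{lll}
\hline
Regime & Outcome & Reference\\
\hline
Boundary & success, or a near-stationary point & Lemma~\ref{lem:boundary}\\
Convex & termination, or a weak-curvature point & Lemma~\ref{lem:convex}\\
Weak curvature & a fixed decrease, under nondegeneracy & Lemma~\ref{lem:weak}\\
\hline
\end{tabular}
\end{table}

\subsection{Assumptions and technical preliminaries}

\begin{assumption}[Smoothness]\label{ass:smooth}
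The function $f\in C^p(\R^n)$ satisfies $G:=f(x_0)-\inf f<\infty$ and
\[
\|\nabla^pf(x)-\nabla^pf(y)\|\le(p-1)!\,L\|x-y\|\qquad\text{for all }x,y\in\R^n.
\]
\end{assumption}

\begin{assumption}[Nondegeneracy with widths $\alpha,\beta>0$]\label{ass:nondeg}
There are $\tau>0$ and $\Lambda\ge0$ such that every $x$ with $f(x)\le f(x_0)$, $\eps\le\|\nabla f(x)\|\le\alpha$ and $|\lambda(x)|<\beta$ satisfies
\[
|\nabla^3f(x)[v(x)]^3|\ge\tau,\qquad|\nabla^jf(x)[v(x)]^j|\le\Lambda\quad(4\le j\le p).
\]
\end{assumption}

Assumption~\ref{ass:smooth} is Assumption~4.1 of~\cite{ZCZ}. For $\alpha=\eps^a$ and $\beta=\eps^b$, the first inequality of Assumption~\ref{ass:nondeg} is their Assumption~4.3, and the second follows from their Assumption~4.2. They state nondegeneracy at their iterates. We state it on the sublevel set, so that different algorithms can be compared. Our proof invokes it only at the points where Step~3 starts.

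By Taylor's theorem, the three errors in~\eqref{eq:test} are at most $\frac{L}{p(p+1)}\|s\|^{p+1}$, $\frac Lp\|s\|^p$ and $L\|s\|^{p-1}$. The test is thus passed whenever $\sigma\ge L$. Consequently
\[
\sigma_0\le\sigma_k\le\bar\sigma:=\max\{\sigma_0,2L\},
\]
and at most $\log_2(\bar\sigma/\sigma_0)$ iterations are rejected. We also put
\[
J:=3+\log_p\log_2\big(2+6\bar\sigma\Delta_0^p/\eps\big).
\]
In the next three lemmas we drop the index $k$ from $\sigma,\Delta,\mu$.

\subsection{Boundary regime}

\begin{lemma}\label{lem:boundary}
Suppose that the search step $s$ passes the accuracy test and the algorithm does not stop at $y=x_k+s$. If $\|s\|=\Delta$, the iteration is successful. Otherwise
\[
f(y)\le f(x_k),\qquad\|\nabla f(y)\|\le3\mu\Delta,\qquad\lambda(y)\ge-3\mu.
\]
\end{lemma}

\begin{proof}
Since $\sigma\|s\|^{p-1}\le\mu$, the three errors in~\eqref{eq:test} are at most $\frac\mu4\|s\|^2$, $\mu\Delta$ and $\mu$. Hence $f(x_k)-f(y)\ge\frac\mu4\|s\|^2$. On the sphere this is~\eqref{eq:success} with $e_k=1$. In the interior, add the last two errors to the bounds of Definition~\ref{def:search}.
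\end{proof}

\subsection{Near-stationary convex regime}

The next lemma replaces the local-refinement assumption of~\cite{ZCZ}. It does not require $f$ or its model to be convex on a ball containing the step.

\begin{lemma}\label{lem:convex}
Every iteration makes at most $J$ evaluations. If Step~3 is reached, it starts at a point $y$ with
\begin{equation}\label{eq:flat}
f(y)\le f(x_k),\qquad\eps<\|\nabla f(y)\|\le4\mu\Delta,\qquad|\lambda(y)|\le13\mu.
\end{equation}
\end{lemma}

\begin{proof}
Let $y_0$ be the interior point produced by Step~1, and let $y_1,y_2,\dots$ be the points produced by Step~2. Put $\xi_j:=\|\nabla f(y_j)\|/(6\mu\Delta)$. Lemma~\ref{lem:boundary} gives $\xi_0\le\frac12$.

Suppose that $\xi_j\le\frac12$ and that a refinement step $s$ from $y_j$ passes the test. Then $\|s\|\le\xi_j\Delta$, so Definition~\ref{def:refine} and~\eqref{eq:test} give
\begin{equation}\label{eq:inv}
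f(y_{j+1})\le f(y_j),\qquad\|\nabla f(y_{j+1})\|\le4\mu\Delta,\qquad\lambda(y_{j+1})\ge5\mu.
\end{equation}
Suppose also that the loop continues from $y_{j+1}$. Then $\lambda(y_{j+1})>13\mu$, and hence $\nabla^2m_{y_j}(s)\succ12\mu I$. As the algorithm has not stopped, Definition~\ref{def:refine} yields
\[
\|\nabla m_{y_j}(s)\|\le\eps/2<\tfrac12\|\nabla f(y_{j+1})\|.
\]
By~\eqref{eq:test}, $\|\nabla f(y_{j+1})\|\le2\sigma\|s\|^p\le2\mu\Delta\xi_j^p$. Thus $\xi_{j+1}\le\xi_j^p$.

By induction, every $y_j$ from which a refinement step is computed satisfies
\[
\eps<\|\nabla f(y_j)\|\le6\mu\Delta\,2^{-p^j}\le6\bar\sigma\Delta_0^p\,2^{-p^j}.
\]
So $j\le J-3$, and Step~2 makes at most $J-2$ evaluations. Steps~1 and~3 make one each. The bounds~\eqref{eq:flat} follow from the exit condition $\lambda(y)\le13\mu$, together with Lemma~\ref{lem:boundary} or~\eqref{eq:inv}.
\end{proof}

\subsection{Weak-curvature regime}

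If the step of Step~3 passes the test, then
\begin{equation}\label{eq:line}
f(y+tv(y))-f(y)\le\varphi(t)\le\tfrac12\min\varphi\le0.
\end{equation}
Thus $f(x_k)$ is nonincreasing. Under Assumption~\ref{ass:nondeg}, define
\[
t_*:=\min\Big\{1,\frac{\tau}{96(\Lambda+\bar\sigma)}\Big\},\qquad\beta_*:=\min\Big\{\beta,\frac{\tau t_*}{48}\Big\}.
\]

\begin{lemma}\label{lem:weak}
Let Assumption~\ref{ass:nondeg} hold. Suppose that iteration $k$ executes Steps~3 and~4, with $4\mu\Delta\le\alpha$ and $13\mu<\beta_*$. Then $f(x_k)-f(x_{k+1})\ge\tau t_*^3/96$.
\end{lemma}

\begin{proof}
By~\eqref{eq:flat}, Assumption~\ref{ass:nondeg} applies at the starting point $y$ of Step~3. Put $v=v(y)$ and
\[
\pi(t):=t\,\nabla f(y)^\top v+\tfrac16t^3\,\nabla^3f(y)[v]^3.
\]
Then $|\pi(t_*)-2\pi(t_*/2)|\ge\tau t_*^3/8$. Since $\pi$ is odd, some $t\in\{\pm t_*,\pm t_*/2\}$ has $\pi(t)\le-\tau t_*^3/24$. For that $t$,
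\[
\varphi(t)-\pi(t)\le\tfrac12\beta_*t_*^2+(\Lambda+\bar\sigma)t_*^4\le\tau t_*^3/48.
\]
Hence $\min\varphi\le-\tau t_*^3/48$, and~\eqref{eq:line} finishes the proof.
\end{proof}

\subsection{Overall complexity}

Define
\[
K_0:=\bar\sigma^{\frac1p}\Big(\frac4\eps\Big)^{\frac{p+1}p},\qquad
K_1:=\max\left\{\bar\sigma^{\frac1p}\Big(\frac4\alpha\Big)^{\frac{p+1}p},\ \bar\sigma^{\frac2{p-1}}\Big(\frac{13}{\beta_*}\Big)^{\frac{p+1}{p-1}},\ \frac{24J}{\tau t_*^3}\right\}.
\]

\begin{theorem}[Overall evaluation complexity]\label{thm:main}
Let $\eps>0$ and let Assumption~\ref{ass:smooth} hold. Algorithm~\ref{alg} finds a point with $\|\nabla f\|\le\eps$ after at most
\begin{equation}\label{eq:main}
1+4G\max\{D_0^{-1},2^{p+1}K\}+J\Big(2+\log_2\frac{\bar\sigma}{\sigma_0}+\log^+(\bar\sigma\Delta_0^{p+1}K)\Big)
\end{equation}
evaluations, where $K=K_0$. If Assumption~\ref{ass:nondeg} also holds, the same bound is valid with $K=\min\{K_0,K_1\}$.
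\end{theorem}

\begin{proof}
We first show that every unsuccessful iteration has $D_k\ge1/K$. Note that
\[
D_k=\sigma_k^{-\frac1p}(\mu_k\Delta_k)^{\frac{p+1}p}=\sigma_k^{-\frac2{p-1}}\mu_k^{\frac{p+1}{p-1}}.
\]
By Lemma~\ref{lem:boundary}, an unsuccessful iteration executes Step~3. Then~\eqref{eq:flat} gives $4\mu_k\Delta_k>\eps$, so $D_k\ge1/K_0$. Now let Assumption~\ref{ass:nondeg} hold, and suppose that $D_k<1/K_1$. Then $4\mu_k\Delta_k<\alpha$ and $13\mu_k<\beta_*$. Lemmas~\ref{lem:convex} and~\ref{lem:weak} give
\[
f(x_k)-f(x_{k+1})\ge\tau t_*^3/96>JD_k/4\ge e_kD_k/4.
\]
The iteration would be successful, a contradiction.

The quantity $D_k$ decreases only at unsuccessful iterations, where it is divided by $2^{p+1}$. Hence $D_k\ge\min\{D_0,2^{-(p+1)}/K\}$ for all $k$. Summing~\eqref{eq:success} shows that the successful iterations make at most $4G\max\{D_0^{-1},2^{p+1}K\}$ evaluations in total.

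At the $i$th unsuccessful iteration, $\Delta_k=2^{1-i}\Delta_0$. Thus $1/K\le\bar\sigma\Delta_0^{p+1}2^{1-i}$, which gives $i\le1+\log^+(\bar\sigma\Delta_0^{p+1}K)$. At most $\log_2(\bar\sigma/\sigma_0)$ iterations are rejected, so the algorithm stops. Each unsuccessful, rejected or final iteration makes at most $J$ evaluations. Adding the evaluation of $x_0$ gives~\eqref{eq:main}.
\end{proof}

\begin{corollary}\label{cor:upper}
Fix $L,G,\tau,\Lambda,\sigma_0,\Delta_0$, and let $0<a\le1$ and $b>0$. Under Assumption~\ref{ass:smooth}, Algorithm~\ref{alg} makes $O(\eps^{-(p+1)/p})$ evaluations. If Assumption~\ref{ass:nondeg} also holds with $\alpha=\eps^a$ and $\beta=\eps^b$, it makes $O(\eps^{-E_p(a,b)})$ evaluations. The constants do not depend on $n$.
\end{corollary}

\begin{proof}
As $\eps\to0$, we have $J=O(\log\log(1/\eps))$ and eventually $\beta_*=\beta$. Thus $\min\{K_0,K_1\}=O(\eps^{-E_p(a,b)})$. The last term of~\eqref{eq:main} is polylogarithmic in $1/\eps$.
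\end{proof}

\begin{remark}[Weakening the hypothesis]
For $a=\frac{p+1}{2p}$, the exponent $(p+1)^2/(2p^2)$ persists for all $b\le a(p-1)/p$. It also persists if $\tau=\eps^\nu$ with $0<\nu<a^2/2$, because a small $\tau$ contributes $O(J\tau^{-4})$ to $K_1$. For $p=3$, the rate $\eps^{-8/9}$ therefore needs nondegeneracy only for $|\lambda|<\eps^{4/9}$ instead of $|\lambda|<\eps^{1/3}$, and it tolerates any $\nu<2/9$.
\end{remark}

\section{Matching Lower Bound}
\label{sec:lower}

In this section the output of an algorithm counts as one of its queries.

\begin{theorem}[Lower bound]\label{thm:lower}
There is $c>0$, depending only on $p$, with the following property. Let $0<\eps\le\alpha\le c$ and $0<\beta\le c$, and put
\[
r:=\max\big\{\eps^{1/p},\ \min\{\alpha^{1/p},\beta^{1/(p-1)}\}\big\}.
\]
There are a dimension $n$ and a random function $f\in C^{p+1}(\R^n)$, with $x_0=0$, such that:
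\begin{enumerate}
\item[(i)] Every realization satisfies Assumption~\ref{ass:smooth} with $L=1$ and $G\le1$, and $\|\nabla^jf\|\le1$ on $\R^n$ for $2\le j\le p$. The set $\{f\le f(0)\}$ is bounded, and $\|\nabla f\|\le1$ on it.
\item[(ii)] No realization has a point with $\|\nabla f(x)\|\le\alpha$ and $|\lambda(x)|\le\beta$.
\item[(iii)] A randomized algorithm making at most $c\,r^{-(p+1)}$ evaluations finds a point with $\|\nabla f\|\le\eps$ with probability at most $1/2$.
\end{enumerate}
\end{theorem}

The function contains two chains. Until they have supplied a fixed decrease, one keeps the gradient away from zero and the other keeps the least eigenvalue negative. After that, an additional variable descends steeply into a convex region. The least eigenvalue changes sign only where the gradient is large.

\subsection{Construction}

All auxiliary functions and the constants $A,B,C,C_0,C_1$ depend only on $p$. Let $N\ge2^{p+1}$ be an integer, and put $\rho:=N^{-1/(p+1)}\le\frac12$ and $\kappa:=\rho^{p-1}$.

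\paragraph{The chains.}
Let $Z_1=(-\infty,1]$ and $Z_2=[-1,1]$. For $q=1,2$, fix smooth nonnegative functions $\theta_q,\phi_q$ with compactly supported derivatives such that
\[
\begin{aligned}
&\theta_q=0\text{ on }[-\tfrac12,\tfrac12],&\qquad&\theta_q,\phi_q\ge1\text{ outside }Z_q,\\
&\theta_q^{(q)},\phi_q^{(q)}\ge0\text{ on }Z_q,&&\phi_q^{(q)}\ge2\text{ on }[-1,1].
\end{aligned}
\]
For $q=1$ these are nondecreasing steps. For $q=2$ they are even functions that are convex on $[-1,1]$ and then level off. Let $B\ge1$ bound both products $\sup\theta_q\cdot\sup\phi_q$. For $\xi\in\R^N$, with $\xi_0:=2$, and for $u=(u^1,u^2)\in\R^N\times\R^N$, put
\[
h_q(\xi):=-\sum_{i=1}^N\theta_q(\xi_{i-1})\phi_q(\xi_i),\qquad
S(u):=\frac{h_1(u^1/\rho)+h_2(u^2/\rho)}N\in[-2B,0].
\]
The terms of $h_q$ with even $i$ involve disjoint pairs of variables, and so do those with odd $i$. Hence $\|\nabla h_q\|\le C\sqrt N$ and $\|\nabla^jh_q\|\le C$ for $2\le j\le p+1$. It follows that $\|\nabla S\|\le2C\rho^{(p-1)/2}$ and $\|\nabla^jS\|\le2C\rho^{p+1-j}$. All these bounds are at most $2C$.

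\paragraph{The exit variable.}
Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put
\[
\zeta(\eta):=\max\{0,-2\eta-1\}^{p+2},\qquad\Psi(\eta,w):=\chi(w)\big[\eta-\zeta(\eta)\phi_1(w)\big].
\]
The function $\zeta$ is $C^{p+1}$, convex and nonincreasing. It vanishes for $\eta\ge-\frac12$ and is at least $1$ for $\eta\le-1$. Let $A:=4+\sup_{[-2B,0]\times\R}|\partial_w\Psi|$. Fix a smooth $\psi$, with $\psi''$ compactly supported, that vanishes on $[-\frac12,\frac12]$, is nonincreasing on $(-\infty,4]$, and satisfies
\[
\psi'\le-A\ \text{on }(-\infty,-1]\cup[1,2],\qquad\psi'(w)=A(w-4)\ \text{on }[2,6],\qquad\psi'\ge A\ \text{on }[6,\infty).
\]

\paragraph{The objective.}
Let $(u,w)$ be $2N+1$ distinct coordinates of $z\in\R^n$. Let $z^*$ have $w$-coordinate $4A/(A+\kappa)\in(3,4)$ and all other coordinates zero. We use two versions of a term $W$. The \emph{plain} version is $W=0$. The \emph{well} version is $W(z)=\omega(\|z-z^*\|^2)$, where $\omega$ is smooth and nondecreasing, $\omega'=1$ on $[0,\frac14]$, and $\omega=0$ on $[1,\infty)$. In both versions $W$ is supported in $\{2<w<6\}$. For $R\ge1$, set
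\[
P(z):=\psi(w)+\Psi(S(u),w)+W(z),\qquad F(z):=\frac\kappa2\|z\|^2+\chi(\|z\|/R)\,P(z).
\]
By the chain rule, the derivatives of $P$ of orders $1,\dots,p+1$ are bounded by a constant. After enlarging $C$, we also have $-C\le P(z)\le C(1+\|z\|)$. For $j\ge1$, the $j$th derivative of $\chi(\|z\|/R)$ is $O(R^{-j})$ and is supported in $\|z\|\le2R$. So the derivatives of orders $1,\dots,p+1$ of the product $\chi P$ are bounded by a constant $C_0$, uniformly in $n,N,R$. We fix $R:=(C_0+5)/\kappa$.

\begin{lemma}[Landscape]\label{lem:landscape}
In both versions, $\|\nabla F(z)\|<\rho^p$ implies $\|z\|<R$ and $w>2$. Moreover:
\begin{enumerate}
\item[(a)] In the plain version, every $z$ has $\|\nabla F(z)\|\ge1$ or $|\lambda_{\min}(\nabla^2F(z))|\ge\rho^{p-1}$.
\item[(b)] In the well version, $\|\nabla F(z)\|<\rho^p$ implies $\|z-z^*\|<\frac12$. On that ball $F$ is quadratic and $\nabla^2F\succeq I$.
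\end{enumerate}
\end{lemma}

\begin{proof}
If $\|z\|\ge R$, then $\|\nabla F(z)\|\ge\kappa R-C_0\ge1$. For $\|z\|<R$ we have $F=\frac\kappa2\|z\|^2+P$, and there are four cases.

\emph{Case 1: $w\le-1$, $1\le w\le2$, or $w\ge6$.} Here $\partial_wF=\kappa w+\psi'+\partial_w\Psi$. By the choice of $A$, this is at most $-2$ in the first two ranges and at least $4$ in the third.

\emph{Case 2: $|w|<1$ and $S(u)\le-1$.} Here $\partial_wF\le\kappa-\zeta(S(u))\phi_1'(w)\le-1$.

\emph{Case 3: $|w|<1$ and $S(u)>-1$.} Fix $q$ and put $\xi=u^q/\rho$. Both chains are nonpositive, so $h_q(\xi)>-N$. Hence there is a first index $i\ge1$ with $\xi_i\in Z_q$, and $\theta_q(\xi_{i-1})\ge1$. Therefore
\[
\partial_i^qh_q(\xi)=-\theta_q(\xi_{i-1})\phi_q^{(q)}(\xi_i)-\theta_q^{(q)}(\xi_i)\phi_q(\xi_{i+1})\le-\phi_q^{(q)}(\xi_i)\le0,
\]
where the second term is absent for $i=N$. For $|w|<1$ we have $\partial_\eta\Psi\ge1$ and $\partial_\eta^2\Psi\le0$. Applying this for $q=1$ and $q=2$, each with its own $\xi$ and $i$, gives
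\[
\frac{\partial F}{\partial u^1_i}\le\rho^p\big(\xi_i-\phi_1'(\xi_i)\big)\le-\rho^p,\qquad
\frac{\partial^2F}{(\partial u^2_i)^2}\le\rho^{p-1}\big(1-\phi_2''(\xi_i)\big)\le-\rho^{p-1}.
\]
Thus $\|\nabla F\|\ge\rho^p$ and $\lambda_{\min}(\nabla^2F)\le-\rho^{p-1}$.

\emph{Case 4: $2<w<6$.} Here $F-W$ is a quadratic with minimizer $z^*$ and Hessian at least $\kappa I$. This settles the plain version. In the well version, $\nabla W(z)^\top(z-z^*)\ge0$, so $\|\nabla F(z)\|\ge\kappa\|z-z^*\|$. A gradient norm below $\rho^p$ then forces $\|z-z^*\|<\rho\le\frac12$. The ball $\|z-z^*\|<\frac12$ lies in the region of this case, and $\nabla^2W=2I$ on it.
\end{proof}

\subsection{Hiding the variables}

Let $N_0:=\lfloor N/(8B)\rfloor$ and $d:=\lceil32NR^2/\rho^2\rceil$. Take $n=(2N+1)d$ and split the coordinates into $2N+1$ blocks of size $d$. Each of the variables $u_i^q$ and $w$ is assigned its own block. Its position in that block is chosen uniformly and independently.

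\begin{lemma}\label{lem:hide}
For any randomized algorithm, with probability at least $1/2$ its first $N_0$ queries all satisfy $\|\nabla F\|\ge\rho^p$.
\end{lemma}

\begin{proof}
For $1\le t\le N_0$, let $S_t$ be obtained from $S$ by keeping only the terms $i\le t$ of both chains. Put
\[
F_t(z):=\frac\kappa2\|z\|^2+\chi(\|z\|/R)S_t(u).
\]
Call $z$ \emph{$t$-blind} if $\|z\|>2R$, or if $|w|<\rho/2$ and $|u_i^q|<\rho/2$ for both $q$ and all $i\ge t$.

Near a $t$-blind point we have $F=F_t$. This is clear if $\|z\|>2R$. Otherwise the chain terms with $i>t$ vanish nearby, so $S=S_t\ge-2Bt/N\ge-\frac14$. Then $\zeta(S)$, $\psi$ and $W$ vanish and $\chi(w)=1$, whence $P=S_t$.

Condition on the algorithm's randomness, and run it with its $t$th query $z_t$ answered by $F_t$. Then $z_t$ depends only on the positions of the $u_i^q$ with $i<t$. It is independent of the remaining positions. If $\|z_t\|\le2R$, at most $16R^2/\rho^2$ of its coordinates have modulus at least $\rho/2$. Each of them is one of the remaining positions with probability at most $1/d$. So $z_t$ fails to be $t$-blind with probability at most $16R^2/(\rho^2d)\le1/(2N)$.

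With probability at least $1/2$, every $z_t$ with $t\le N_0$ is therefore $t$-blind. On that event, induction on $t$ shows that this run coincides with the run on $F$. By Lemma~\ref{lem:landscape}, every $t$-blind point has $\|\nabla F\|\ge\rho^p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We have $F(0)\le0$ and $F(z)\ge\frac\kappa2\|z\|^2-C$. Hence $F(0)-\inf F\le C$, and the sublevel set is bounded. On that set $\kappa\|z\|\le\sqrt{2C}$, so $\|\nabla F\|\le\sqrt{2C}+C_0$. Thus $f:=F/C_1$ satisfies~(i) for a suitable constant $C_1\ge1$.

Take $N:=\lfloor(2C_1r)^{-(p+1)}\rfloor$. Since $r\le c^{1/p}$, a sufficiently small $c<1/C_1$ ensures $N\ge2^{p+1}$ and $N_0\ge c\,r^{-(p+1)}$. From $\rho\ge2C_1r$ we get
\[
\rho^p/C_1>r^p\ge\eps,\qquad\rho^{p-1}/C_1>r^{p-1}.
\]
Lemma~\ref{lem:hide} now gives~(iii).

If $\alpha^{1/p}\le\beta^{1/(p-1)}$, then $r^p\ge\alpha$ and we use the well version. Statement~(ii) follows from Lemma~\ref{lem:landscape}(b) and $\beta<1/C_1$. Otherwise $r^{p-1}\ge\beta$ and we use the plain version. Statement~(ii) follows from Lemma~\ref{lem:landscape}(a) and $\alpha<1/C_1$.
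\end{proof}

\begin{corollary}[Exact exponent]\label{cor:exact}
Let $0<a\le1$ and $b>0$, and fix $\tau>0$ and $\Lambda\ge0$. Consider the functions, in all dimensions, that satisfy Assumptions~\ref{ass:smooth} and~\ref{ass:nondeg} with $L=1$, $G\le1$, $\alpha=\eps^a$ and $\beta=\eps^b$. As $\eps\to0$, their deterministic and randomized evaluation complexities are both $\Theta(\eps^{-E_p(a,b)})$.
\end{corollary}

\begin{proof}
The upper bound is Corollary~\ref{cor:upper}. The functions of Theorem~\ref{thm:lower} satisfy Assumption~\ref{ass:nondeg} vacuously, and $r^{-(p+1)}=\eps^{-E_p(a,b)}$.
\end{proof}

\begin{remark}[The other hypotheses of~\cite{ZCZ}]
For $a=\frac{p+1}{2p}$ and $b=\frac a2$, the well version is used. Every point with $\|\nabla f\|\le\eps^a$ then lies in a ball on which $f$ is a quadratic with Hessian at least $I/C_1$, and one Newton step from it is exact. As $a>1/p$, the local-refinement conditions of~\cite{ZCZ} hold for small $\eps$. The bounds on the derivatives and the sublevel set are in Theorem~\ref{thm:lower}(i). These additional hypotheses therefore cannot lower the exponent $(p+1)^2/(2p^2)$.
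\end{remark}

\section{Conclusion}

Weak-curvature nondegeneracy is not needed for a boundary method to reach the AR$p$ rate. When it holds with the widths of~\cite{ZCZ}, the optimal complexity is $\Theta(\eps^{-(p+1)^2/(2p^2)})$. For general widths the exponent is~\eqref{eq:E}, and one algorithm attains it without knowing them.

The bounds count evaluations, and we have not optimized the arithmetic of the inner procedures. The lower bound uses a dimension polynomial in $1/\eps$. We do not claim that the dependence of Theorem~\ref{thm:main} on a vanishing $\tau$ is sharp.

\end{document}
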